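# Instrumented Principal Component Analysis with Many Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference in the instrumented factor model of Kelly, Pruitt and Su when the number of instruments $L$ grows with the panel. Let $\tau\le T$ measure the memory of a unit's data. For $T$ at most polynomial in $N$, we construct an estimator that is asymptotically normal at rate $\sqrt{NT}$, centered at the truth and with the variance of the fixed-$L$ theory, whenever $\tau L/(NT)\to0$. No estimator has this property if the ratio stays away from zero. With short memory, instruments can therefore far outnumber units. Errors may be heteroskedastic and need only be orthogonal to the instruments, whose second moments may vary over time. The result covers loadings and factors under general normalizations, with feasible standard errors.

## 1 Introduction

Factor models that tie loadings to observed characteristics are now routine in economics and finance. The lists of characteristics are long, and grow quickly once interactions are added. This paper asks how long the list can be before inference has to pay for it.

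For units $i=1,\dots,N$ and periods $t=1,\dots,T$, Kelly, Pruitt and Su (2019, henceforth KPS) propose
$$x_{i,t}=c_{i,t}\Gamma^0f_t^0+e_{i,t},\tag{1}$$
where $c_{i,t}$ is a row of $L$ instruments, $\Gamma^0$ is $L\times K$, and the factors $f^0_t$ are latent. Their estimator, IPCA, is least squares. Their Theorem 2 and Proposition 3 give a normal limit at rate $\sqrt{NT}$ for fixed $L$, bounded $T/N$ and constant instrument second moments. The limit is centered if errors are cross-sectionally homoskedastic or $T/N\to0$.

Later distribution theory lets $L$ grow by running a regression in each period, which requires $L\le N$ (Chen, Roussanov and Wang 2021). The closest result we know is Choi and Yuan (2025, Theorem 4.1(b)), whose model also has pricing errors. It needs $L/N\to0$, $T/N^3\to0$, $(T/N)(L/N)^{20}\to0$, and sub-Gaussian errors with conditional mean zero and a variance common to all units. Work on multi-task regression bounds the error in the column space of $\Gamma^0$, sometimes for $L>N$, but does not give limit distributions (Duchi et al. 2022; Zhang et al. 2024; Cai, Chakraborty and Kpotufe 2026).

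Our findings are as follows.

**Estimation:** We start from IPCA on a vanishing share of the units. We then expand the solution of the first-order condition as a sum over trees, and give each vertex the data of a different unit. The starting value needs no rate of convergence.

Removing bias with independent observations is an established idea (Robins et al. 2008). Bonhomme et al. (2026) index such corrections by rooted trees with an independent observation at each vertex. Chang and Kuchibhotla (2026) use corrections of logarithmic order for $d$ parameters and $n$ observations when $d\log^2(en)=o(n)$. Here there are only $N$ independent units, the number of parameters can exceed $N$ by any power, and the required accuracy is $(NT)^{-1/2}$. The new steps are an exact error identity (Lemma 2) and a variance bound for panels that loses no logarithm (Lemma 4).

**Rotational Identification:** We treat a normalized loading or factor as a rotation-invariant function of the parameters. One theorem then covers both normalizations in KPS, as well as individual factors.

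**Asymptotics:** For $T$ polynomial in $N$, the fixed-$L$ limit is attained when $\tau L=o(NT)$ (Theorem 2), and this condition is necessary (Theorem 3). For example, with $N=T$ and bounded memory, the admissible range grows from $L=o(N)$ to $L=o(N^2)$. Longer panels are covered at the cost of one logarithm. Least squares remains consistent throughout (Theorem 1), but it can lose the $\sqrt{NT}$ rate once $L\gg\sqrt{NT}$ (Proposition 2).

## 2 The Data Generating Process

### 2.1 The Panel

As in KPS, units are i.i.d. given the common time-series information. We condition on that information. Thus the $f_t^0$ are nonrandom and the histories $(c_{i,t},e_{i,t})_{t\le T}$ are i.i.d. over $i$. Write $\Omega_t=\mathbb E[c_{i,t}^\top c_{i,t}]$.

Limits are taken as $N\to\infty$ along any sequence of models, with $T$, $L$ and $\tau$ depending on $N$. The number $K$ is fixed and known. Constants $M\ge1$ and $p>2$ are fixed, and $C$ denotes a constant that does not change along the sequence. Unmarked norms are Euclidean or Frobenius, and $\iota_k$ is a coordinate vector.

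### 2.2 Specific Assumptions

Let $w_t\ge1$ be unknown scales with $T^{-1}\sum_tw_t^4\le M$.

**Assumption 1** (Orthogonality). $\mathbb E[c_{i,t}^\top e_{i,t}]=0$.

**Assumption 2** (Instruments). $\Omega_t\succeq I/M$, and $\mathbb E(c_{i,t}b)^4\le M\|b\|^4$ for all $b$.

**Assumption 3** (Factors). $\Gamma^{0\top}\Gamma^0=I$, $\|f_t^0\|\le w_t$, and $T^{-1}\sum_tf_t^0f_t^{0\top}\succeq I/M$.

**Assumption 4** (Errors). $\|e_{i,t}\|_{L^p}\le Mw_t$, and for all nonrandom $b_1,\dots,b_T$,
$$\Big\|\sum_te_{i,t}c_{i,t}b_t\Big\|_{L^p}\le M\Big(\sum_tw_t^2\|b_t\|^2\Big)^{1/2}.$$

Assumption 4 replaces the central limit theorem that KPS assume. If the scores $c_{i,t}^\top e_{i,t}$ are martingale differences, the display follows from its one-period version by Burkholder's inequality. The scales let the error variance grow with the factors.

Let $\chi_{t,t'}$ be the largest correlation between a function of $(c_{i,t},e_{i,t})$ and a function of $(c_{i,t'},e_{i,t'})$. Let $\beta(\tau)$ be the largest, over $t$, total variation distance between the joint law of a unit's data up to $t$ and from $t+\tau$ on, and the product of the two marginal laws. Set $\beta(T)=0$.

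**Assumption 5** (Memory). For an integer $1\le\tau\le T$, $\max_t\sum_{t'}\chi_{t,t'}\le2\tau$ and $\beta(\tau)\to0$.

This holds if past and future are independent across a gap of $\tau$ periods. It always holds with $\tau=T$, which covers instruments that never change. Put
$$\rho=\frac1N+\frac{\tau L}{NT}.$$

## 3 Estimation and Normalization

### 3.1 Least Squares as a Pilot

The IPCA criterion is
$$G(\Gamma)=\frac1{2NT}\sum_t\min_f\sum_i(x_{i,t}-c_{i,t}\Gamma f)^2.$$
Our estimator uses two integers $B$ and $m$.

**Condition 1** (Growth). $B\to\infty$, $m/\log(NT)\to\infty$, and either

(a) $T\le N^M$, $B\rho\to0$ and $B,m\le\log^2N$; or

(b) $Bm\rho\to0$.

Integers satisfying (a) exist whenever $T\le N^M$ and $\tau L/(NT)\to0$. Integers satisfying (b) exist whenever $\rho\log(NT)\to0$.

Divide the units into $2B+2$ blocks of size $n=\lfloor N/(2B+2)\rfloor$. On one block, choose $\check\Gamma$ with orthonormal columns whose criterion is within $o_p(1)$ of the infimum. Split a second block into $m$ groups of size $\lfloor n/m\rfloor$. In each group and period, regress $x_{i,t}$ on $c_{i,t}\check\Gamma$. Let $\check f_t$ be the coordinatewise median over groups. The pilot is $\check\theta=(\check\Gamma,\{\check f_t\})$.

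### 3.2 The Correction

Write parameters as $v=(V,\{v_t\})$, with
$$\langle u,v\rangle=\operatorname{tr}U^\top V+\frac1T\sum_tu_t^\top v_t.$$
Let $\mathcal H=\{v:\check\Gamma^\top V=0\}$ and $\Pi=I-\check\Gamma\check\Gamma^\top$. The gradient along $\mathcal H$ of unit $i$'s loss $\frac1{2T}\sum_t(x_{i,t}-c_{i,t}\Gamma f_t)^2$ is
$$\nabla_i(\theta)=-\Big(\frac\Pi T\sum_tc_{i,t}^\top(x_{i,t}-c_{i,t}\Gamma f_t)f_t^\top,\ \big\{\Gamma^\top c_{i,t}^\top(x_{i,t}-c_{i,t}\Gamma f_t)\big\}\Big).$$
Fix a step size $0<\lambda\le1/(4M)$. A gradient step is a cubic polynomial on $\mathcal H$:
$$u-\lambda\nabla_i(\check\theta+u)=\Phi^i_0+\Phi^i_1(u)+\Phi^i_2(u,u)+\Phi^i_3(u,u,u),\tag{2}$$
where $\Phi_r^i$ is symmetric and $r$-linear.

A *tree* is rooted, and each vertex has at most three children, which are ordered. Assign distinct units of a block to the vertices. A vertex with unit $i$ and $r$ children applies $\Phi^i_r$ to the values of its children. The value of the tree is that of its root.

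Let $\mathbb U$ denote the average over all assignments of distinct units. For each of the $2B$ remaining blocks, set
$$\hat\theta_g=\check\theta+\sum_{\text{trees with at most }m\text{ vertices}}\mathbb U(\text{value of the tree}),\qquad g=1,\dots,2B.\tag{3}$$

### 3.3 Numerical Method and Practical Issues

The average in (3) can be simulated. Draw $m$ disjoint random folds of size $\lfloor n/m\rfloor$. Give the $k$th vertex in depth-first order the average of $\Phi_r^i$ over fold $k$. Subtrees occupy consecutive folds, so a recursion over intervals sums all trees in $O(m^4)$ evaluations.

Under Condition 1(b), any number of draws growing faster than $m$ suffices (Appendix B.4). Under (a) alone we use the exact average and make no claim about computing time. As in KPS, the pilot requires solving a nonconvex least squares problem.

### 3.4 Normalization and Targets

Let $W$ be a known matrix with a fixed number of columns and $\|W\|\le M$. Let $z_t$ be known vectors of fixed length with $T^{-1}\sum_tw_t^2\|z_t\|^2\le M$. Define
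$$S(\theta)=\Big(W^\top\Gamma,\ \frac1T\sum_tf_tz_t^\top,\ \Gamma^\top\Gamma,\ \frac1T\sum_tf_tf_t^\top\Big).$$
A scalar $\psi(\theta)=\phi(S(\theta))$ is a *regular target* if:

1. It is unchanged by every rotation $(\Gamma,f_t)\mapsto(\Gamma R,R^{-1}f_t)$ with $R$ invertible.
2. The first and second derivatives of $\phi$ are bounded by $M$ within distance $1/M$ of $S(\Gamma^0O,\{O^\top f_t^0\})$, for every orthogonal $O$.

Plugging one estimate into the quadratic entries of $S$ would create bias, so we use pairs. Form $\hat S_g$, $g\le B$, from $\hat\theta_{2g-1}$ and $\hat\theta_{2g}$. Its two linear entries are averages over the pair. Its two quadratic entries are the symmetric parts of $\hat\Gamma_{2g-1}^\top\hat\Gamma_{2g}$ and $T^{-1}\sum_t\hat f_{2g-1,t}\hat f_{2g,t}^\top$. With $\bar S=B^{-1}\sum_g\hat S_g$, define
$$\hat\psi=\phi(\bar S),\qquad \mathrm{se}^2=\frac1{B(B-1)}\sum_g\big[\nabla\phi(\bar S)^\top(\hat S_g-\bar S)\big]^2.\tag{4}$$

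## 4 Consistency

The proofs for this section are in Appendix A.

**Theorem 1** (Consistency of IPCA). *Let Assumptions 1–5 hold and $\rho\to0$. If $\tilde\Gamma$ has orthonormal columns and $G(\tilde\Gamma)\le G(\Gamma^0)+o_p(1)$, then $\|(I-\tilde\Gamma\tilde\Gamma^\top)\Gamma^0\|\to_p0$.*

Rotate the truth to match the pilot:
$$\Gamma^*=\Gamma^0(\check\Gamma^\top\Gamma^0)^{-1},\qquad f_t^*=\check\Gamma^\top\Gamma^0f_t^0,\qquad u^*=\theta^*-\check\theta.$$
Since $\check\Gamma^\top\Gamma^*=I$, we have $u^*\in\mathcal H$. We use two further norms:
$$|v|_\infty=\max\Big(\|V\|,\max_t\frac{\|v_t\|}{w_t}\Big),\qquad\|v\|_w^2=\|V\|^2+\frac1T\sum_tw_t^2\|v_t\|^2.$$

**Lemma 1** (Pilot). *Under Assumptions 1–5 and Condition 1, there is a nonrandom $\delta\to0$ with $\Pr(|u^*|_\infty\le\delta)\to1$.*

## 5 Asymptotic Distributions

The proofs of Lemma 2, Proposition 1 and Theorem 2 condition on a pilot with $|u^*|_\infty\le\delta$. All bounds are uniform over such pilots and hold for large $N$.

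### 5.1 Estimation Error Expression

Let $(Jv)_t=Vf_t^*+\Gamma^*v_t$. Define the population Hessian $H$ on $\mathcal H$ by
$$\langle u,Hv\rangle=\frac1T\sum_t(Ju)_t^\top\Omega_t(Jv)_t.$$
Put $P=I-\lambda H$ and $\xi_i=-\lambda\nabla_i(\theta^*)$. For $a\in\mathcal H$,
$$\langle a,\xi_i\rangle=\frac\lambda T\sum_te_{i,t}c_{i,t}(Ja)_t.\tag{5}$$

We now allow *open leaves*, which carry no unit and have value $u^*$. Let $\mathcal O_k$ be the set of trees with at least one open leaf, whose first $k$ vertices in depth-first order are ordinary and whose other vertices are open leaves. Let $O_k$ be the sum of their $\mathbb U$-averaged values. Define $X_k$ in the same way, except that the first open leaf receives a further distinct unit $i$ and the value $\xi_i$.

**Lemma 2** (Exact Error Identity).
$$\hat\theta_g-\theta^*=\sum_{k=0}^{m-1}X_k-O_m.$$

*Proof.* Let $F_k$ be the contribution to (3) of trees with exactly $k$ vertices. Take a tree in $\mathcal O_k$ and replace its first open leaf by an ordinary vertex with $r\in\{0,1,2,3\}$ open children. This produces each tree counted in $F_{k+1}$ or $O_{k+1}$ exactly once. Indeed, the inverse deletes the children of vertex $k+1$ and makes that vertex open.

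By (2), $\sum_r\Phi_r^i(u^*,\dots,u^*)=u^*+\xi_i$. Multilinearity therefore gives $F_{k+1}+O_{k+1}=O_k+X_k$. Sum over $k<m$ and use $O_0=u^*$. □

Every $X_k$ has mean zero, so all bias comes from $O_m$. The next result is proved in Appendix B.

**Proposition 1** (Linear Expansion). *Under Assumptions 1–5 and Condition 1, there is a constant $q<1$ such that, uniformly over $a\in\mathcal H$ with $\|a\|_w\le1$,*
$$\langle a,\hat\theta_g-\theta^*\rangle=\frac1{nT}\sum_{i\in\text{block }g}\sum_te_{i,t}c_{i,t}(JH^{-1}a)_t+r,$$
*where $\|r\|_{L^2}=o((nT)^{-1/2})$ and $|\mathbb Er|\le Cq^{m/2}$. Moreover, $T^{-1}\sum_tw_t^2\|(JH^{-1}a)_t\|^2\le C$.*

### 5.2 The Result for Generic Targets

For a regular target, let $\{b_t\}$ be the sequence of the form $b_t=Vf_t^0+\Gamma^0v_t$ that satisfies
$$\frac1T\sum_tb_t^\top\Omega_t(Uf_t^0+\Gamma^0u_t)=d\psi_{\theta^0}(u)\quad\text{for all }u.\tag{6}$$
Its existence and uniqueness are shown below. Put $\sigma^2=T^{-1}\mathbb E(\sum_te_{i,t}c_{i,t}b_t)^2$.

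**Theorem 2** (Asymptotic Distribution, General). *Under Assumptions 1–5 and Condition 1, every regular target satisfies*
$$\sqrt{NT}\big(\hat\psi-\psi(\theta^0)\big)=\frac1{\sqrt{NT}}\sum_{i=1}^N\sum_{t=1}^Te_{i,t}c_{i,t}b_t+o_p(1).\tag{7}$$
*Also $\sigma\le C$ and $NT\,\mathrm{se}^2-\sigma^2\to_p0$. If $\liminf\sigma>0$, then*
$$\frac{\sqrt{NT}\big(\hat\psi-\psi(\theta^0)\big)}{\sigma}\to_d\mathrm{Normal}(0,1),\tag{8}$$
*and the same limit holds for $(\hat\psi-\psi(\theta^0))/\mathrm{se}$.*

*Proof.* Put $h_g=\hat\theta_g-\theta^*\in\mathcal H$. For any $a$, project $a$ on $\mathcal H$ and apply Proposition 1 and Assumption 4. This gives $\|\langle a,h_g\rangle\|_{L^2}\le C\|a\|_w/\sqrt{nT}$. Coordinate directions then give $\mathbb E\|\hat\Gamma_g-\Gamma^*\|^2\le CL/(nT)$ and $\mathbb E\|\hat f_{g,t}-f_t^*\|^2\le Cw_t^2/n$. Hence $\mathbb E\|h_g\|_w^2\le CB\rho\to0$.

Each coordinate of $\hat S_g-S(\theta^*)$ equals
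$$\tfrac12\langle a,h_{2g-1}+h_{2g}\rangle+\langle\mathsf Mh_{2g-1},h_{2g}\rangle.$$
Here $a$ is the gradient of that coordinate at $\theta^*$, so $\|a\|_w\le C$, and $\mathsf M$ is linear with $\|\mathsf Mh\|_w\le C\|h\|_w$. Conditioning on $h_{2g-1}$ shows that the second term has $L^2$ norm $o((nT)^{-1/2})$ and mean $O(q^{m/2})$.

Thus $\hat S_g-S(\theta^*)=Y_g+r_g$, i.i.d. over $g$, where $Y_g$ collects the centered linear terms. We have $\|r_g\|_{L^2}=o((nT)^{-1/2})$ and $\|\mathbb Er_g\|=o((NT)^{-1/2})$. The Marcinkiewicz–Zygmund inequality gives $\|Y_g\|_{L^p}\le C/\sqrt{nT}$. Since $2Bn/N\to1$, the averages satisfy $\bar r=o_p((NT)^{-1/2})$ and $\bar Y=O_p((NT)^{-1/2})$.

Because $\Gamma^{*\top}\Gamma^*=I+O(\delta)$, the rotation from $\theta^0$ to $\theta^*$ is within $O(\delta)$ of an orthogonal matrix. Taylor's theorem therefore applies at $S(\theta^*)$:
$$\hat\psi-\psi(\theta^0)=\frac1{2BnT}\sum_{i,t}e_{i,t}c_{i,t}(JH^{-1}a)_t+o_p((NT)^{-1/2}).\tag{9}$$
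The sum covers the $2B$ blocks, and $a$ is now the projection on $\mathcal H$ of the gradient of $\psi$ at $\theta^*$.

The sequence $b=JH^{-1}a$ satisfies $T^{-1}\sum_tb_t^\top\Omega_t(Ju)_t=d\psi_{\theta^*}(u)$ for $u\in\mathcal H$. Any $u$ is an element of $\mathcal H$ plus a rotation direction $(\Gamma^*R,\{-Rf_t^*\})$ with $R=\check\Gamma^\top U$. Both sides vanish on rotation directions. Rotating back to $\theta^0$ shows that $b$ solves (6). The solution is unique, because the difference $d$ of two solutions has $\sum_td_t^\top\Omega_td_t=0$.

So $b$ does not depend on the pilot, and $\|T^{-1/2}\sum_te_{i,t}c_{i,t}b_t\|_{L^p}\le C$. Adding the $o(N)$ omitted units to (9) gives (7). Lyapunov's theorem gives (8).

Finally, the vectors $\sqrt{2nT}\,Y_g$ have bounded $p$th moments and $B\to\infty$. Their sample covariance therefore differs from their covariance by $o_p(1)$. The $r_g$ are negligible in mean square, and $\nabla\phi(\bar S)-\nabla\phi(S(\theta^*))\to_p0$. This proves the claims about se. □

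### 5.3 Specific Cases

**Identity block.** Let $W_0$ select the first $K$ rows and put $R=(W_0^\top\Gamma)^{-1}$. For a unit vector $y$, the target $y^\top\Gamma R\iota_k$ is regular if the smallest singular value of $W_0^\top\Gamma^0$ stays away from zero.

To compare with KPS, write $d\psi_{\theta^0}(u)=\operatorname{tr}A^\top U$ and $Q_t=I-\Omega_t\Gamma^0(\Gamma^{0\top}\Omega_t\Gamma^0)^{-1}\Gamma^{0\top}$. Equation (6) becomes
$$b_t=Q_t^\top Vf_t^0,\qquad\frac1T\sum_tQ_t\Omega_tVf_t^0f_t^{0\top}=A.$$
The leading term in (7) is thus the inverse Hessian applied to $(NT)^{-1/2}\sum_{i,t}Q_tc_{i,t}^\top e_{i,t}f_t^{0\top}$. For constant $\Omega_t$ this is the centered score in their Lemma 4. Neither the many instruments nor the sample splitting adds variance.

**Principal components.** Put $R=(\Gamma^\top\Gamma)^{-1/2}O$. Here $O$ holds the ordered eigenvectors of $(\Gamma^\top\Gamma)^{1/2}(T^{-1}\sum_tf_tf_t^\top)(\Gamma^\top\Gamma)^{1/2}$, signed to make the normalized factor means positive. Then $y^\top\Gamma R\iota_k$ is regular if those means and the eigenvalue gaps stay away from zero. The centering is the truth normalized by its own realized factors.

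### 5.4 Factor Asymptotics

Fix a date $t_0$ with $w_{t_0}$ bounded, and let one coordinate of $z_t$ be $\sqrt T\,1\{t=t_0\}$. Under either normalization, $T^{-1/2}\iota_k^\top R^{-1}f_{t_0}$ is regular. Theorem 2 gives a normal limit at rate $\sqrt N$ for the normalized factor, with a standard error.

### 5.5 Limits of the Result

The proofs of the next two results are in Appendices B.5 and B.6.

**Theorem 3** (Necessity). *Suppose $\tau$ divides $T$ and $\liminf\tau L/(NT)>0$. Let $K=1$, $\psi=\Gamma_2/\Gamma_1$, and let $M$ be large enough. No estimator satisfies (8) along every sequence of models that obeys Assumptions 1–5 with $\psi$ regular and $\sigma\ge1$.*

The correction is also needed. In each cell $(i,t)$, independently, draw independent symmetric signs $s,r_1,\dots,r_L$ and set
$$c=(r_1,\ r_2,\ \sqrt{1+s}\,r_3,\dots,\sqrt{1+s}\,r_L),\qquad e=sr_2.$$
Take $K=1$, $\Gamma^0=\iota_1$ and $f_t^0=1$. Assumptions 1–5 hold with $\tau=1$. Since $\Omega_t=I$ and $e^2=1$, so do the constant-moment and homoskedasticity assumptions of KPS.

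**Proposition 2** (Bias of Least Squares). *In this model, suppose $L/\sqrt{NT}\to\infty$ and $L/N\to0$. The IPCA estimate of $\Gamma_2^0/\Gamma_1^0=0$ equals $-(1+o_p(1))L/(NT)$.*

# Appendix

## A Proofs for Section 4

### A.1 Proof of Theorem 1

**Step 1: truncation.** Fix a small $\varepsilon>0$. In this proof $C$ does not depend on $\varepsilon$, while $O(\cdot)$ terms may.

Call $t$ *quiet* if $w_t\le1/\varepsilon$. The other periods are a fraction at most $M\varepsilon^4$, and contribute at most $M\varepsilon^2$ to $T^{-1}\sum_tw_t^2$. Put $\bar e_{i,t}=e_{i,t}1\{|e_{i,t}|\le R,\ t\text{ quiet}\}$. By Assumption 4, we can choose $R=R(\varepsilon)$ so that $\mathbb E(e_{i,t}-\bar e_{i,t})^2\le\varepsilon^2$ in quiet periods. The average of this moment over all periods is then at most $C\varepsilon^2$.

Let $g_{i,t}(b)=\frac12(c_{i,t}b)^2-2\bar e_{i,t}c_{i,t}b$. It is at least $-2R^2$, and is nonnegative outside quiet periods. Also
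$$(e_{i,t}-c_{i,t}b)^2-e_{i,t}^2\ge g_{i,t}(b)-2(e_{i,t}-\bar e_{i,t})^2.\tag{10}$$
Put $\tilde g_{i,t}=\min(g_{i,t},R')$. In quiet periods, Assumptions 1 and 2 give $|\mathbb E\bar e_{i,t}c_{i,t}b|\le C\varepsilon\|b\|$. Since $\mathbb E(g-R')_+\le\mathbb Eg^2/R'$, a large $R'(\varepsilon)$ ensures
$$\mathbb E\tilde g_{i,t}(b)\ge\frac{\|b\|^2}{4M}-C\varepsilon^2\qquad(t\text{ quiet},\ \|b\|\le1).\tag{11}$$
The function $\tilde g_{i,t}$ is bounded and Lipschitz in $c_{i,t}b$, with constants depending only on $R$ and $R'$.

**Step 2: a uniform law.** For $L\times2K$ matrices $V$ with $\|V\|_{op}\le1$, let
$$\Xi_t(V)=\sup_{\|y\|\le1}\Big|\frac1N\sum_i\tilde g_{i,t}(Vy)-\mathbb E\tilde g_{i,t}(Vy)\Big|.$$
We claim that $\mathbb E\sup_VT^{-1}\sum_t\Xi_t(V)\to0$. It suffices to prove this for the average over each residue class modulo $\tau$, uniformly. A class has $T'\ge T/(2\tau)$ periods, so $L/(NT')\to0$.

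By the coupling lemma of Berbee (1979), the cells of a class can be replaced by independent cells with the same marginal laws, each changed with probability at most $\beta(\tau)$. This alters the expectation by $O(\beta(\tau))$. For independent cells, symmetrization and contraction (Boucheron, Lugosi and Massart 2013, Chapter 11) give
$$\mathbb E\sup_{\|b\|\le1}\frac1{NT'}\sum_{i,t}|c_{i,t}b|\le C+C\sqrt{L/(NT')}\le C.$$
Applying this column by column shows that restricting $V$ and $y$ to $\nu$-nets costs $O(\nu)$. The nets have at most $(3/\nu)^{2KL}$ and $(3/\nu)^{2K}$ points.

For fixed $V$, the restricted average has mean $O((3/\nu)^{2K}N^{-1/2})$. It changes by $O(1/(NT'))$ when one cell changes. By the bounded differences inequality, maximizing over the net of $V$ adds $O(\sqrt{L\log(3/\nu)/(NT')})$ to this bound. Let $N\to\infty$ and then $\nu\to0$.

**Step 3: conclusion.** Choose $V$ that maps the unit ball onto the unit ball of the span of $(\tilde\Gamma,\Gamma^0)$. By Step 2, $\Xi_t(V)\le\varepsilon^2$ in all but an $o_p(1)$ fraction of periods.

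In a quiet period of this kind, (11) shows that $g_t=N^{-1}\sum_ig_{i,t}$ is at least $\|b\|^2/(4M)-C\varepsilon^2$ on that ball. For small $\varepsilon$, this bound is positive on the sphere. As $g_t$ is convex and $g_t(0)=0$, on the whole span
$$g_t(b)\ge\frac{\|b\|^2\wedge1}{4M}-C\varepsilon^2.$$
Put $d_t=\|(I-\tilde\Gamma\tilde\Gamma^\top)\Gamma^0f_t^0\|$, a lower bound on $\|\tilde\Gamma f-\Gamma^0f_t^0\|$ for every $f$. Use (10), together with $2G(\Gamma^0)\le(NT)^{-1}\sum e_{i,t}^2$ and the lower bounds on $g_{i,t}$ in the remaining periods:
$$\frac1{4MT}\sum_t(d_t^2\wedge1)\le C\varepsilon^2+\frac2{NT}\sum_{i,t}(e_{i,t}-\bar e_{i,t})^2+o_p(1).$$
The middle term has mean at most $C\varepsilon^2$. Since $\varepsilon$ is arbitrary, the left side is $o_p(1)$. Now $d_t^2\le(d_t\wedge1)w_t^2$, so Cauchy–Schwarz gives $T^{-1}\sum_td_t^2\to_p0$. Assumption 3 finishes the proof. □

### A.2 Proof of Lemma 1

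Theorem 1 applies to one block because $B\rho\to0$. Hence $\delta_0=\|\Gamma^*-\check\Gamma\|=\|\Pi\Gamma^0(\check\Gamma^\top\Gamma^0)^{-1}\|\to_p0$.

Condition on $\check\Gamma$, and let $n'=\lfloor n/m\rfloor\to\infty$. We have
$$x_{i,t}=c_{i,t}\check\Gamma f_t^*+\big[c_{i,t}(\Gamma^*-\check\Gamma)f_t^*+e_{i,t}\big].$$
Within a group, the second moment matrix of the regressors has mean at least $I/M$ and entries of variance $O(1/n')$. The average product of the regressors and the bracket has $L^2$ norm at most $C(\delta_0+n'^{-1/2})w_t$.

By Chebyshev's inequality, a group estimate is within $C(\delta_0+n'^{-1/2})w_t$ of $f_t^*$ with probability at least $3/4$. By Hoeffding's inequality, a majority of groups has this property at every $t$, except with probability at most $Te^{-m/8}\to0$. Each coordinate of the median then obeys the same bound. □

## B Proofs and Intermediate Steps for Section 5

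### B.1 Powers of $P$

**Lemma 3** (Contraction). *We have $H^{-1}=\lambda\sum_{k\ge0}P^k$. For a constant $q<1$,*
$$P^kv=\Big(\mathsf AV+\frac1T\sum_{t'}w_{t'}\mathsf B_{t'}v_{t'},\ \Big\{w_t\mathsf B_t^*V+\mathsf D_tv_t+\frac{w_t}T\sum_{t'}w_{t'}\mathsf E_{t,t'}v_{t'}\Big\}\Big),$$
*where the linear maps $\mathsf A,\mathsf B_t,\mathsf D_t,\mathsf E_{t,t'}$ have norm at most $Cq^k$, and $\mathsf B_t^*$ is the adjoint of $\mathsf B_t$. In particular, $\|H^{-1}a\|_w\le C\|a\|_w$.*

*Proof.* For $v\in\mathcal H$, orthogonality of $V$ and $\check\Gamma$ gives $T^{-1}\sum_t\|Vf_t^*+\check\Gamma v_t\|^2\ge\langle v,v\rangle/(2M)$. Replacing $\check\Gamma$ by $\Gamma^*$ changes the square root by at most $\delta\langle v,v\rangle^{1/2}$. Since $I/M\preceq\Omega_t\preceq\sqrt MI$, the spectrum of $H$ lies in $[1/(4M^2),3M]$. So $0\preceq P\preceq q_0I$ with $q_0=1-\lambda/(4M^2)$.

The diagonal block $P_t=I-\lambda\Gamma^{*\top}\Omega_t\Gamma^*$ also has norm at most $q_0$. We have $(Pv)_t=P_tv_t-\lambda\Gamma^{*\top}\Omega_tVf_t^*$. Writing $V^{(l)}$ for the matrix part of $P^lv$, iteration gives
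$$\|(P^kv)_t-P_t^kv_t\|\le Cw_t\sum_{l<k}q_0^{k-1-l}\|V^{(l)}\|.$$
Taking $v=(V,0)$ gives $\|\mathsf B_t^*\|_{op}\le Ckq_0^k$. As $P$ is self-adjoint, the opposite block has the stated form. Taking $v$ supported on one date then gives $\|\mathsf E_{t,t'}\|_{op}\le Ck^2q_0^k$, with $\mathsf D_t=P_t^k$. Also $\|\mathsf A\|_{op}\le q_0^k$. Choose $q\in(q_0,1)$. The last claim follows from $T^{-1}\sum w_t^4\le M$. □

### B.2 A Variance Bound

Consider summation indices $\mathbf t=(t_1,\dots,t_R)$, called *clocks*. Each of the units $1,\dots,j$ is attached to one clock. It supplies one random factor at that clock's date $t$: either the matrix $c_{i,t}^\top c_{i,t}-\Omega_t$ or the *score* $c_{i,t}^\top e_{i,t}/w_t$.

A *strand* is a scalar of the form (row vector)(matrix)$\cdots$(matrix)(column vector). Its factors are such random factors, or nonrandom factors of operator norm at most one. The nonrandom factors may depend on $\mathbf t$. An *elementary kernel* is
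$$h=T^{-R}\sum_{\mathbf t}\alpha(\mathbf t)\prod(\text{strands}),\qquad T^{-R}\sum_{\mathbf t}\alpha(\mathbf t)^2\le1,$$
with nonrandom $\alpha$, subject to two requirements:

1. Each unit appears exactly once, in a position that does not depend on $\mathbf t$.
2. The multigraph on strands and clocks, in which each unit joins its strand to its clock, has no cycle.

**Lemma 4** (Variance of Elementary Kernels). *There is a sequence $\epsilon\to0$ such that every elementary kernel with $j\le m$ units satisfies $\|\mathbb Uh\|_{L^2}\le(C\epsilon)^j$. If $h$ contains a score, then $\|\mathbb Uh\|_{L^2}\le C^j\epsilon^{j-1}(nT)^{-1/2}$.*

The proof shows that different orderings of the units are nearly uncorrelated. The idea that crossing pairings are small comes from random matrix theory (see Bandeira, Boedihardjo and van Handel 2023). Bounding a graph sum by a product of operators follows Mingo and Speicher (2012).

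*Proof.* For $j=0$ we have $|h|\le1$, so let $j\ge1$. Let $h^\pi$ be $h$ with its units permuted by $\pi$. Integrating out any one unit makes $h$ vanish. Since $j\le n/2$,
$$\mathbb E(\mathbb Uh)^2=\frac{(n-j)!}{n!}\sum_\pi\mathbb Ehh^\pi\le\Big(\frac2n\Big)^j\sum_\pi|\mathbb Ehh^\pi|.\tag{12}$$
Let $s$ strands and $r$ clocks carry units. The absence of cycles gives $j-s\le r-1$. A *link* is a pair of units that are consecutive on a strand, so there are $j-s$ links. Let $b=b(\pi)$ count the *broken* links, meaning links of $h$ that are not links of $h^\pi$. Fix $\Lambda\ge L$ and put $D=\tau\Lambda/T$.

**Step 1: one unit.** Let $X$ be a random factor with $d$ indices left free and the others contracted with vectors of norm at most one. Let $\Sigma_X$ be the covariance matrix of its vectorization. Then $\|\Sigma_X\|^2\le C\Lambda^d$.

For a score, this follows from Assumption 4. For a matrix, bound $\Sigma_X$ by the second moment matrix of the uncentered factor $X_0$. Its squared norm is $\mathbb E\langle X_0,\tilde X_0\rangle^2$, where the tilde marks an independent copy. Now use Hölder's inequality and $\mathbb E(c\tilde c^\top)^4\le M\,\mathbb E\|c\|^4\le M^2L^2$.

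Take two such factors $X,Y$ of the same unit, at dates $t,t'$. Then $\operatorname{Cov}(X,Y)=\Sigma_X^{1/2}A\Sigma_Y^{1/2}$ with $\|A\|_{op}\le\chi_{t,t'}$. Hölder's inequality for Schatten norms gives
$$\|\operatorname{Cov}(X,Y)\|\le\chi_{t,t'}\|\Sigma_X\|^{1/2}\|\Sigma_Y\|^{1/2}\le C\chi_{t,t'}\Lambda^{d/4},\tag{13}$$
where $d$ is now the total number of free indices.

**Step 2: fixed clocks.** Fix the clocks $\mathbf t$ in $h$ and $\mathbf t'$ in $h^\pi$. The expected product of all strands is a contraction of one covariance tensor per unit. It runs along the loopless multigraph formed by the links of both copies. The degrees satisfy $d_i\le4$ and $\sum_id_i=4(j-s)$. The matrices on the edges have operator norm at most one.

Contract the units one at a time, in any order. Each step multiplies the Frobenius norm of the running tensor by at most the operator norm of the unit's tensor, viewed as a map from its edges to earlier units to its edges to later units. By (13), this is at most $C\chi_i\Lambda^{d_i/4}$, where $\chi_i$ is $\chi$ at the unit's two dates. If exactly one edge leads to an earlier unit, contract that index with a unit vector before applying (13). The bound improves by a factor $\Lambda^{-1/4}$.

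At least $b$ units lie on a broken link, and a broken link is an edge of multiplicity one. For each such unit, pick a partner on a broken link. In a uniformly random order, the partner comes first and the unit second, among the unit and its neighbors, with probability at least $1/20$. So some order has at least $b/20$ improvements. The contraction is therefore at most
$$C^j\Lambda^{j-s-b/80}\prod_i\chi_i.$$

**Step 3: summing over clocks.** Regard $\prod_i\chi_i$ as a matrix indexed by $(\mathbf t,\mathbf t')$. To bound a row or column sum, keep one factor for each of the $r$ occupied clocks being summed. Assumption 5 bounds the sum by $(2\tau)^rT^{R-r}$, which therefore also bounds the operator norm. With the normalization of $\alpha$ and $j-s\le r-1$,
$$|\mathbb Ehh^\pi|\le C^j\Lambda^{j-s-b/80}\Big(\frac\tau T\Big)^r\le C^j\frac\tau TD^{j-s}\Lambda^{-b/80}.\tag{14}$$

Suppose unit $i$ supplies a score. Let $\tilde h$ replace its scores by $\mathrm{Normal}(0,I_L)$ vectors that are independent over dates. Conditioning on the other units, Assumption 4 gives $\mathbb Eh^2\le M^2\mathbb E\tilde h^2$. Repeat the argument for $\tilde h$ with $\pi$ the identity. For unit $i$ we now have $\chi_{t,t'}=1\{t=t'\}$, so its clock contributes $1/T$ in place of $2\tau/T$. Hence, for every $\pi$,
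$$|\mathbb Ehh^\pi|\le\mathbb Eh^2\le C^jT^{-1}D^{j-s}.\tag{15}$$

**Step 4: summing over permutations.** Suppose first that $h$ contains a score.

Under Condition 1(b), take $\Lambda=L$ and $\epsilon^2=m(1+D)/n\to0$. The claim follows from (12), (15) and $j!\le m^{j-1}$.

Under Condition 1(a), take $\Lambda=\max(L,\sqrt N)$ and $\epsilon^2=(2m+D)/n\to0$. At most $2^j(2j)^{s+b}$ permutations break $b$ links. To see this, choose the broken links, which cut the strands into $s+b$ paths. The position of each path in $h^\pi$ is fixed by a starting point and a direction. By (14) and (15),
$$\sum_\pi|\mathbb Ehh^\pi|\le\frac{C^j}TD^{j-s}(2j)^s\sum_{b\ge0}(2j)^b\min(1,\tau\Lambda^{-b/80}).$$
Put $b_0=\lceil160M\rceil$. Then $\tau\le\Lambda^{b_0/80}$, and $4m\le\Lambda^{1/80}$ for large $N$. The last sum is thus at most $(b_0+2)(2j)^{b_0}\le C^j$. Also $D^{j-s}(2j)^s\le2j(2m+D)^{j-1}$. The claim follows from (12).

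Without a score, (14) gives the same second moment bounds multiplied by $\tau$. Since $\tau/(nT)\le\epsilon^2$, the lemma follows. □

### B.3 Proof of Proposition 1

**Step 1: diagrams.** Define
$$\mathcal T_i(u,v,y)=\Big(\frac\Pi T\sum_tc_{i,t}^\top c_{i,t}Uv_ty_t^\top,\ \{Y^\top c_{i,t}^\top c_{i,t}Uv_t\}\Big),$$
$$\mathcal Z_i(y)=\Big(\frac\Pi T\sum_tc_{i,t}^\top e_{i,t}y_t^\top,\ \{Y^\top c_{i,t}^\top e_{i,t}\}\Big).$$
Then $\nabla_i(\theta)=\mathcal T_i(\theta,\theta,\theta)-\mathcal T_i(\theta^*,\theta^*,\theta)-\mathcal Z_i(\theta)$ and $\xi_i=\lambda\mathcal Z_i(\theta^*)$. Let bars denote expectations. Note that $Hv=\bar{\mathcal T}(v,\theta^*,\theta^*)+\bar{\mathcal T}(\theta^*,v,\theta^*)$.

In Lemma 2, split each $\Phi_r^i$ into its mean and its centered part, and split $\bar\Phi_1$ into $P$ and $\bar\Phi_1-P$. This expands the trees into *diagrams* with four types of vertex:

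- *idle:* $P$;
- *random:* $\Phi_r^i-\bar\Phi_r$ or $\xi_i$;
- *small:* $\bar\Phi_0$, $\bar\Phi_1-P$ or an open leaf;
- *branching:* $\bar\Phi_2$ or $\bar\Phi_3$.

Substitute $\check\theta=\theta^*-u^*$. Apart from idle vertices and open leaves, every vertex becomes a bounded linear combination of boundedly many terms. The terms are $\mathcal T_i-\bar{\mathcal T}$ or $\mathcal Z_i$ for random vertices, and $\bar{\mathcal T}$ otherwise. Each child fills one slot, and the other slots hold $\theta^*$ or $u^*$. Every term of a small vertex contains $u^*$. Recall that $|\theta^*|_\infty\le C$ and $|u^*|_\infty\le\delta$.

**Step 2: reduction to elementary kernels.** Consider a diagram with $k$ idle vertices and $l$ others, of which $j$ are random and $d$ are small. We claim that its inner product with $a$ is a linear combination of elementary kernels in $j$ units, with absolute coefficients summing to at most $C^lq^k\delta^d$.

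Merge each run of idle vertices into a power of $P$, and apply Lemma 3. Split every intermediate value into its $K$ matrix columns and its $K$ factor coordinates. This gives at most $C^l$ terms.

Work from the leaves up. A column is a sum like $h$ with one unfinished strand, which lacks its row vector. Its *size* is the root mean square of its coefficient $\alpha$. A factor coordinate is a sum like $h$ with one clock $t$ not yet averaged. Its size is the maximum over $t$ of that root mean square divided by $w_t$. A nonrandom argument $v$ has pieces of size at most $|v|_\infty$. The operations preserve these two forms:

| Operation | Effect on strands | Effect on clocks |
|---|---|---|
| $\mathcal T$, first part | extends one by a matrix | identifies two and averages |
| $\mathcal T$, second part | joins two through a matrix | keeps one |
| $\mathcal Z$, first part; $\mathsf B$ | starts one | averages one with weight $w_t$ |
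| $\mathcal Z$, second part; $\mathsf B^*$ | finishes one | starts one with weight $w_t$ |
| $\mathsf A$ | extends one | none |
| $\mathsf D$ | none | keeps one |
| $\mathsf E$ | none | averages one and starts one, each with its weight |

Every averaged clock carries total weight $w_t^2$, whose root mean square is at most $\sqrt M$. Sizes therefore multiply, with an extra factor $C$ for each vertex and $Cq^{k'}$ for each $P^{k'}$. The final inner product with $a$ either finishes a strand or averages a clock with total weight $w_t\|a_t\|$. This costs at most $\|a\|_w\le1$.

Different arguments of an operation have disjoint strand–clock graphs. Each identification, and each edge added by a unit, joins two previously separate components. So no cycle forms, and the claim is proved.

**Step 3: summation.** Put $\kappa=\max(\delta,\epsilon)\to0$. By Lemma 4, a diagram contributes at most $C^lq^k\kappa^{j+d}$ in $L^2$. If it contains $\xi_i$, it has mean zero and contributes at most $C^lq^k\kappa^{j+d-1}(nT)^{-1/2}$.

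Every leaf is random or small, and there are fewer branching vertices than leaves. Hence $j+d\ge(l+1)/2$. A diagram is determined by its labeled tree of $l$ non-idle vertices, for which there are at most $C^l$ choices, and by the length of the idle run above each of them. Summing $q^k$ over run lengths gives at most $(1-q)^{-l}$.

The diagrams of $\sum_kX_k$ with $l\ge2$ therefore contribute at most
$$(nT)^{-1/2}\sum_{l\ge2}C^l\kappa^{(l-1)/2}=o((nT)^{-1/2}).$$
Diagrams of $O_m$ have $k+l\ge m$, so $q^k\le q^{m/2}q^{k/2}q^{-l/2}$. They contribute at most
$$q^{m/2}\sum_{l\ge1}C^l\kappa^{(l+1)/2}\le Cq^{m/2}=o((NT)^{-1/2}).$$
The remaining diagrams sum to $\sum_{k<m}\langle a,P^kn^{-1}\sum_i\xi_i\rangle$. Extending this sum to infinity adds a centered term of $L^2$ norm at most $Cq^m(nT)^{-1/2}$. Lemma 3 and (5) identify the limit as the stated linear term. Finally, $T^{-1}\sum_tw_t^2\|(Jv)_t\|^2\le C\|v\|_w^2$, which with Lemma 3 gives the last assertion. □

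### B.4 Simulated Averages

For one draw in Section 3.3, Lemma 2 holds with fold averages in place of $\mathbb U$, because the new vertex in its proof always receives fold $k+1$. The fold average of an elementary kernel has second moment $\lfloor n/m\rfloor^{-j}\mathbb Eh^2$. Under Condition 1(b), the bounds (14), (15) and the summation in B.3 show that the draw's error in direction $a$ has $L^2$ norm at most $C\sqrt{m/(nT)}\|a\|_w$.

Given the data, draws are i.i.d. with mean $\hat\theta_g$. Averaging $m'$ of them adds a centered error of $L^2$ norm at most $C\sqrt{m/(m'nT)}\|a\|_w$. Proposition 1, and hence Theorem 2, continue to hold if $m'/m\to\infty$. □

### B.5 Proof of Theorem 3

Let $x_{i,t}=c_{i,t}(1,\psi,\alpha^\top,0)^\top+e_{i,t}$, with i.i.d. standard normal errors independent of the instruments. Each unit draws a new $c_{i,t}\sim\mathrm{Normal}(0,I_L)$ every $\tau$ periods and keeps it in between. There are $n_0=NT/\tau$ such spells.

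The vector $\alpha$ has length $L'=\lfloor\kappa_0n_0\rfloor$, where the constant $\kappa_0\in(0,1/9]$ is small enough that $L'\le L-2$ eventually. Let $\psi\in\{0,2/\sqrt{NT}\}$ and $\|\alpha\|\le2$. After rescaling $\Gamma^0$ to unit length, the assumptions hold with a fixed $M$. Equation (6) gives $b_t=\iota_2-\psi\iota_1$, so $\sigma^2=1+\psi^2\to1$.

Suppose (8) holds along every such sequence. Consider the test that rejects $\psi=0$ when $\sqrt{NT}\hat\psi>1$. Each of its two error probabilities tends to $F(-1)$, uniformly over $\|\alpha\|\le2$, where $F$ is the standard normal distribution function. The same is true when $\alpha\sim\mathrm{Normal}(0,I/L')$, since then $\Pr(\|\alpha\|>2)\to0$.

Given the instruments, spell means are sufficient. Let $z$ hold the second instrument and $Z$ the next $L'$ instruments, one row per spell. Under the random $\alpha$, the spell means net of the first instrument are $\mathrm{Normal}(\psi z,\Sigma)$, with $\Sigma=I/\tau+ZZ^\top/L'$.

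The smallest singular value of $Z$ is at least $\sqrt{n_0}-\sqrt{L'}-u$ with probability at least $1-2e^{-u^2/C}$ (Vershynin 2018, Section 7.3). Take $u=\sqrt{L'}$. With probability tending to one, $ZZ^\top/L'\succeq\Pi_Z$, the projection on the span of $Z$. Then $\Sigma^{-1}\preceq\tau(I-\Pi_Z/2)$, so
$$z^\top\Sigma^{-1}z\le NT\big(1-\kappa_0/2+o_p(1)\big).$$
By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2F(-\sqrt{1-\kappa_0/2})-o(1)$. In the limit this exceeds $2F(-1)$, a contradiction. □

### B.6 Proof of Proposition 2

Put $\nu=L/(NT)$. The hypotheses give $T=o(L)$, $1/N=o(\nu)$, $(NT)^{-1/2}=o(\nu)$ and $T\nu\to0$. Let
$$\hat\Omega_t=\frac1N\sum_ic_{i,t}^\top c_{i,t},\qquad\zeta_t=\frac1N\sum_ic_{i,t}^\top e_{i,t},\qquad v_t=(\hat\Omega_t-I)\iota_2.$$
Bars now denote time averages.

Sub-Gaussian covariance concentration (Vershynin 2018, Theorem 4.6.1) gives $\max_t\|\hat\Omega_t-I\|_{op}=O_p(\sqrt{(L+\log T)/N})=o_p(1)$. Consider the two matrices with columns $\zeta_t$ and $v_t$. Their bilinear forms in unit vectors are centered sub-Gaussian with variance proxy $C/N$. A net argument bounds both operator norms by $O_p(\sqrt{(L+T)/N})=O_p(\sqrt{T\nu})$.

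The matrix $E$ with columns $\hat\Gamma\hat f_t-\iota_1$ has rank at most two. Least squares gives $\sum_tE_t^\top\hat\Omega_tE_t\le2\sum_tE_t^\top\zeta_t$, so $\|E\|^2=O_p(T\nu)$. Normalize $\hat\Gamma=\iota_1+\Delta$ with $\Delta_1=0$, and write $\hat f_t=1+d_t$. Then $\|E\|^2/T=\overline{d^2}+\|\Delta\|^2\overline{\hat f^2}$, so $\|\Delta\|^2=O_p(\nu)$.

The first-order condition for $f_t$ reads
$$(\hat\Gamma^\top\hat\Omega_t\hat\Gamma)d_t=\zeta_{t,1}+\Delta^\top\zeta_t-\iota_1^\top(\hat\Omega_t-I)\Delta-\Delta^\top\hat\Omega_t\Delta.$$
The four terms have mean squares $O_p(1/N)$, $O_p(\nu^2)$, $o_p(\nu)$ and $O_p(\nu^2)$. Hence $\overline{d^2}=o_p(\nu)$ and $\max_t|d_t|=o_p(1)$.

The first-order condition for $\Gamma$ reads
$$\overline{\hat f^2\hat\Omega}\,\Delta=\bar\zeta+\overline{d\zeta}-\overline{\hat fd\,\hat\Omega}\,\iota_1.$$
The operator norm bounds show that $\bar\zeta$ and $\bar v$ have norm $O_p(\sqrt\nu)$, and that $\overline{d\zeta}$, $\overline{\hat fdv}$ and $\overline{(\hat f^2-1)v}$ have norm $o_p(\nu)$. Therefore $\|\Delta-\bar\zeta\|=o_p(\sqrt\nu)$. The second row of the condition, with $\bar\zeta_2=O_p((NT)^{-1/2})$, now gives
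$$(1+o_p(1))\Delta_2=-\bar v^\top\bar\zeta+o_p(\nu).$$

The first two coordinates contribute $O_p(1/(NT))$ to $\bar v^\top\bar\zeta$. For $l\ge3$ we have $\bar\zeta_l=\bar v_l$, because $s\sqrt{1+s}=\sqrt{1+s}$. Given the signs $s$, these coordinates are i.i.d. and centered, with variance $(1+o_p(1))/(NT)$ and fourth moment at most $12/(NT)^2$. Chebyshev's inequality gives $\bar v^\top\bar\zeta=\nu(1+o_p(1))$. □
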